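# The Coupled Distributionally Robust Cox Objective Is Hard to Evaluate, Even with Bounded Risk Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim, Jo and Chae (2026) train survival models with an objective that couples an outer minimization, which trims outliers, with an inner maximization over subpopulations. For additive losses, sorting evaluates this objective. We classify its complexity for the Cox loss, with fixed model parameters, uniform nominal weights, and censoring and tied times allowed. Fix any rational subpopulation level $\alpha\in(0,1)$ and trimming level $\epsilon\in(0,1/2)$. On $n$ samples whose risk scores are bounded by a suitable constant, evaluation is NP-complete at accuracy $n^{-\kappa}$, for every $\kappa>0$, and $\Sigma_2^p$-complete at exponentially small accuracy. Hence high-accuracy trimming remains intractable when an inner solver is supplied for free, unless the polynomial hierarchy collapses. Simple algorithms show that the coupling causes the difficulty. For bounded scores, either stage alone can be solved to accuracy $\eta$ in time polynomial in the input length and $1/\eta$. The coupled problem takes polynomial time for each fixed $\eta$, but the dependence on $1/\eta$ cannot be polynomial unless P = NP.

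## 1 Introduction

Survival data often contain both small subpopulations that a model should serve and corrupted records that it should ignore. Distributionally robust optimization (DRO) protects the former by increasing the weight of poorly fitted samples (Duchi and Namkoong, 2021). Trimming guards against the latter by decreasing it.

Recently, Kim, Jo and Chae (2026) combined these operations for the Cox partial likelihood. For additive losses, their Theorem 1 solves the resulting min–max problem by sorting. For non-decomposable losses, their Theorem 3 gives local linear convergence of an alternating method, assuming regularity conditions and exact global solutions of the inner problem. Three improvements are natural to seek: an efficient high-accuracy inner solver, an efficient replacement for sorting, and a global version of the linear rate.

We show that standard complexity assumptions exclude all three for the Cox loss. The main obstacle is that, with bounded scores, every sample affects the risk sets of all earlier events, so the parts of a reduction interfere with one another. We remove this interference exactly, by inserting censored samples whose weights the inner maximizer adjusts itself.

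Our contributions, all for fixed model parameters and bounded scores, are as follows.

- We prove that the coupled objective has no fully polynomial approximation scheme unless P = NP, for any fixed rational $\alpha\in(0,1)$ and $\epsilon\in(0,1/2)$.
- We prove that, at high accuracy, the inner problem is coNP-complete and the coupled problem is $\Sigma_2^p$-complete.
- We give a fully polynomial scheme for each single stage and a polynomial-time scheme for the coupled problem.

## 2 Related Work

**Robust Survival Analysis.** Farcomeni and Viviani (2011) trim the partial likelihood of Cox (1972), using a stochastic search over subsets. Hu and Chen (2024) make survival DRO tractable through sample splitting or the full likelihood, and Jin et al. (2025) use a modified individual loss. These two approaches do not reweight the risk sets. We know of no earlier complexity lower bound for reweighting the Cox loss.

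**Distributionally Robust Optimization.** For additive losses, the coupled objective is CVaR-DORO (Zhai et al., 2021). Li et al. (2025) explain how its training heuristic can fail, and Bernholt (2006) proves that trimmed estimators are hard to compute in high dimension. Those difficulties concern the search over model parameters, whereas ours arises with the parameters fixed. Movahhedrad et al. (2026) prove coNP-hardness of a single-level problem, the comparison of two AUROCs over all group mixtures.

**Bilevel Knapsack Problems.** Caprara et al. (2014) establish the same three accuracy regimes for a discrete knapsack interdiction problem. Our Lemma 1 adapts their results, including the use of Sidon sequences. Encoding subset sum by a nonconcave continuous objective goes back to Sahni (1974). Our contribution is to realize such a game within the Cox loss, where both players choose continuous weights, all nominal weights are equal, and the scores are bounded.

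## 3 Problem Setup

Sample $i\in[n]$ has an observed time $y_i$, an event indicator $\delta_i$, and a rational score $f_i=f_\theta(x_i)\in[-B,B]$. The parameter $\theta$ is fixed, so a linear model with one covariate realizes any scores. We call $a_i=e^{f_i}$ the hazard of sample $i$. The weighted Cox loss is

$$
\mathcal L(q)=\sum_i\delta_iq_i\log\frac{R_i(q)}{a_i},\qquad R_i(q)=\sum_{j:\,y_j\ge y_i}a_jq_j,
$$

where terms of weight zero vanish. Let $\mathcal Q_\gamma(p)$ be the set of probability vectors $q\le p/\gamma$, and let $\bar p$ be uniform. The coupled objective of Kim, Jo and Chae is

$$
\Psi=\min_{q'\in\mathcal Q_{1-\epsilon}(\bar p)}\Phi(q'),\qquad \Phi(q')=\max_{q\in\mathcal Q_\alpha(q')}\mathcal L(q).
$$

We assume that $d=\epsilon n$ and $k=\alpha(1-\epsilon)n$ are integers, and write $|z|=\sum_i z_i$. Rescaling the weights gives

$$
k\Psi=\min_{\substack{w\in[0,1]^n\\ |w|=n-d}}\ \max_{\substack{0\le z\le w\\ |z|=k}}H(z),\qquad H(z)=\sum_i\delta_iz_i\log\frac{R_i(z)}{ka_i}.
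$$

The *evaluation problem* asks, given the data, a rational $\lambda$ and an accuracy $\eta>0$, to distinguish $\Psi\le\lambda$ (yes) from $\Psi\ge\lambda+\eta$ (no). Completeness is meant in the sense of promise problems. We denote the input length by $N$.

## 4 Lower Bounds

### 4.1 Main result

**Theorem 1 (Complexity of evaluation).** Fix rational $\alpha\in(0,1)$ and $\epsilon\in[0,1/2)$. There is a constant $B$, depending only on $\epsilon$, for which the following hold.

1. If $\epsilon>0$, evaluation with $\eta=n^{-\kappa}$ is NP-complete for every fixed $\kappa>0$.
2. If $\epsilon>0$, evaluation with $\eta$ given in binary is $\Sigma_2^p$-complete.
3. If $\epsilon=0$, evaluation with $\eta$ given in binary is coNP-complete.

An *inner solver* takes a rational $q'$ and an integer $t$, and returns a rational $q\in\mathcal Q_\alpha(q')$ with $\mathcal L(q)\ge\Phi(q')-2^{-t}$.

**Corollary 1 (An inner solver does not suffice).** In the setting of part 2, suppose that an algorithm, given access to any inner solver, finds a feasible $q'$ with $\Phi(q')\le\Psi+2^{-t}$ in time $\mathrm{poly}(N,t)$. Then $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$.

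In particular, this rules out a method with polynomial-time iterations and a global error bound $C\rho^s$ after $s$ iterations, where $\log C$ and $1/(1-\rho)$ are polynomial in $N$, unless the polynomial hierarchy collapses.

### 4.2 A blocking problem

An instance consists of nonnegative integers $c_1,\dots,c_m$, a target $C\ge1$, an integer $h\le m$, a set $J\subseteq[m]$ and a budget $b\le|J|$. A *solution* is a set $I\subseteq[m]$ with $|I|=h$ and $\sum_{j\in I}c_j=C$. A *blocker* is a set $X\subseteq J$ of size $b$ that meets every solution.

**Lemma 1 (Hardness of blocking).** Deciding whether a blocker exists is $\Sigma_2^p$-hard. It is NP-hard for polynomially bounded numbers, and coNP-hard for $J=\emptyset$.

The proof is in Appendix A.1. By appending numbers equal to $C+1$, we may assume that $m$ exceeds any given constant. When $\epsilon=0$, we take $J=\emptyset$.

### 4.3 Construction

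Choose the smallest $n$ for which $d,k$ are integers and $k\ge m^{10}$. Set

$$
\beta=10^{-3},\quad A=500,\quad M=m^2,\quad F=\Big\lfloor\frac{k}{6m(2-\beta)}\Big\rfloor,\quad E=2mF,\quad \Lambda_j=\Big(1+\frac1m\Big)^j .
$$

Then $3(2-\beta)E=k-O(m)$, $k\le6E$, and $1\le\Lambda_j<3$ for $0\le j\le m$. Implied constants in the construction are absolute.

The table lists the samples in increasing order of time, with one common time per row. The last four rows form *group $j$* and are repeated for $j=1,\dots,m$. The parameters $\beta_0$, $p_j^\pm$ and $n_j$ are chosen below.

| Block | Number of samples | $\delta$ | Hazard | Total weight in $z$ |
|---|---|---|---|---|
| outliers | $d-(\lvert J\rvert-b)M$ | 1 | $e^{-B}$ | |
| idle samples | enough to reach $n$ | 0 | $1$ | $\iota$ |
| front events | $2E$ | 1 | $\beta_0$ | $\zeta_0$ |
| reservoir $0$ | $n_0$ | 0 | $1$ | $\varphi_0$ |
| early events | $F$ | 1 | $\beta/\Lambda_{j-1}$ | $\zeta_j$ |
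| switch | $M$ if $j\in J$, else $0$ | 0 | $A/\Lambda_{j-1}$ | $r_j$ |
| late events; pair | $F$; $2$ | 1 | $\beta/\Lambda_j$; $p_j^\pm/\Lambda_j$ | $\zeta_j'$; $v_j^\pm$ |
| reservoir $j$ | $n_j$ | 0 | $1/\Lambda_j$ | $\varphi_j$ |

Selecting pair $j$ will encode $j\in I$. Retaining switch $j$ will encode $j\in X$.

**Separation of the groups.** Let $S_0$ be the risk sum $R_i(z)$ of the front events. Let $S_j$ be $\Lambda_{j-1}$ times the risk sum of the late events in group $j$. Put $U_j=S_j+\beta\zeta_j+Ar_j$ and $U_{m+1}=0$. The early events of group $j$ have risk sum $U_j/\Lambda_{j-1}$, so

$$
\varphi_0=S_0-\beta_0\zeta_0-U_1,\qquad
\varphi_j=\Big(1+\frac1m\Big)S_j-\beta\zeta_j'-\sum_\pm p_j^\pm v_j^\pm-U_{j+1}. \tag{1}
$$

We may therefore use the $S_j$ as variables in place of the reservoir weights. If the outliers have weight zero, summing (1) gives

$$
|z|=\iota+S_0+(1-\beta_0)\zeta_0+\sum_{j=1}^m\Big[\frac{S_j}m+(1-\beta)(\zeta_j+\zeta_j')+(1-A)r_j+\sum_\pm(1-p_j^\pm)v_j^\pm\Big]. \tag{2}
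$$

This is the summation by parts behind the Breslow (1974) estimator, with $\Lambda_j$ as the cumulative hazard. Write $\psi(p)=p-1-\log p$ and $\ell(p)=\psi(p)-\log\frac{k}{1+1/m}$. Subtracting (2) from $H$ gives the exact identity

$$
H(z)-|z|=-\iota+G_0+\sum_{j=1}^mG_j, \tag{3}
$$

where $G_0=\zeta_0\log S_0-S_0+(\psi(\beta_0)-\log k)\zeta_0$. Dropping the subscript $j$ from the variables and writing $v=v^++v^-$,

$$
\begin{aligned}
G_j={}&\zeta\log(S+\beta\zeta+Ar)+(\zeta'+v)\log S-S/m\\
&+(\psi(\beta)-\log k)\zeta+\ell(\beta)\zeta'+(A-1)r+\sum_\pm\ell(p_j^\pm)v^\pm .
\end{aligned}
$$

Different terms of (3) share no variables.

**Choice of the pairs.** For $v\in[0,2]$ and $r\in[0,M]$, define

$$
\Gamma(v,r)=\max_{S>0}\big\{F\log(S+\beta F+Ar)+(F+v)\log S-S/m\big\},
$$

and let $S^\star(v,r)$ be the maximizer. Put

$$
\gamma=\tfrac12\big(\Gamma(2,0)-\Gamma(0,0)\big),\qquad \nu=k^{-3}\Big(C+\sum_jc_j\Big)^{-1}.
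$$

Let $p\in(0,1)$ solve $\ell(p)=-\gamma$, and define $p_j^\pm$ by

$$
p_j^++p_j^-=2p+\nu c_j,\qquad p_j^+p_j^-=p^2e^{\nu c_j}. \tag{4}
$$

Then $\ell(p_j^+)+\ell(p_j^-)=-2\gamma$.

A group with switch weight $r$ is *off* if $\zeta=\zeta'=F$, $v^\pm=0$ and $S=S^\star(0,r)$. It is *on* if $\zeta=\zeta'=F$, $v^\pm=1$ and $S=S^\star(2,r)$. The value of $G_j$ in the off state does not depend on $j$, and we call it $G(r)$. At $r=0$, the two states have the same value. Turning the group on then increases (2) by $\sigma-\nu c_j$, where

$$
\sigma=\frac{S^\star(2,0)-S^\star(0,0)}m+2-2p .
$$

**Choice of the total mass.** Take $\iota=0$ and $\zeta_0=S_0=2E$. Set $r_j=M$ on a set $X$ of size $b$ and $r_j=0$ elsewhere. Let the groups in a set $I$ disjoint from $X$ be on, and the others off. Then (2) equals $\mu_0+\sigma|I|-\nu\sum_{j\in I}c_j$, where $\mu_0$ does not depend on $X$ or $I$. Choose $\beta_0$ so that this equals

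$$
k+\sigma(|I|-h)-\nu\Big(\sum_{j\in I}c_j-C\Big). \tag{5}
$$

Finally, let $\varphi_j^0$ be the value of (1) when $\zeta_0=S_0=2E$ and every group is off with $r=0$. Take $n_j$ to be an integer within $1$ of $\varphi_j^0+m^3$. Appendix A.2 checks that all these choices are possible.

Let $G_0^\star$ be the value of $G_0$ at $\zeta_0=S_0=2E$, and set

$$
\tau=k+G_0^\star+b\,G(M)+(m-b)G(0),\qquad g=\nu^2k^{-5}.
$$

**Proposition 1 (Value of the constructed instance).** Let $B$ be sufficiently large in terms of $\epsilon$, and let $m$ be sufficiently large in terms of $\alpha,\epsilon$. If a blocker exists, then $k\Psi\le\tau-g$. Otherwise, $k\Psi\ge\tau$.

The proof, in Appendices A.3 and A.4, rests on two curvatures. The function $\Gamma$ is convex in $v$, which drives the maximizer to select whole pairs. It is concave in $r$, which drives the minimizer to trim whole switches.

## 5 Algorithms

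The following upper bounds use standard rounding and dynamic programming, in the spirit of Ibarra and Kim (1975).

**Theorem 2 (Approximation schemes).** Fix $B$ and rational $\alpha\in(0,1]$, $\epsilon\in[0,1)$. Let $0<\eta\le1/2$.

1. For rational $q'$, the value $\Phi(q')$ can be computed within $\eta$ in time $\mathrm{poly}(N,1/\eta)$. The same holds for $\Psi$ when $\epsilon=0$ or $\alpha=1$.
2. In general, $\Psi$ can be computed within $\eta$ in time $\exp\big(O(\eta^{-2}\log^2(1/\eta))\big)\,\mathrm{poly}(N)$.

The proof is in Appendix A.5. In the setting of Theorem 1 with $\epsilon>0$, the second running time cannot be improved to the first unless P = NP.

## 6 Conclusion

With bounded scores, the coupled Cox objective is tractable at constant accuracy, NP-complete at inverse-polynomial accuracy, and $\Sigma_2^p$-complete at exponentially small accuracy. These are worst-case statements at a fixed parameter, and they do not predict behavior on typical data. The hard instances use censoring and ties. The constant $B$ is large, although all scores except those of the outliers lie in $[-9,7]$. We leave open the case of uncensored data with distinct times, and the optimal dependence on $\eta$ in Theorem 2.

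## A Appendix

### A.1 Proof of Lemma 1

**Small numbers.** Given a graph on $[V]$, assign the number $s_u=u+2Vu^2$ to vertex $u$. Put $C=5\max_us_u$, and assign $C-s_u-s_{u'}$ to each edge $\{u,u'\}$. Let $h=3$, and let $J$ consist of the vertices.

Three vertex numbers sum to less than $C$, and two edge numbers sum to more. A solution therefore has one edge and two vertices. The sum $s_u+s_{u'}$ determines $u+u'$ by reduction modulo $2V$, then $u^2+u'^2$, and hence $\{u,u'\}$. Thus each solution is an edge with its endpoints, and the blockers are the vertex covers of size $b$.

**Large numbers.** The constraint $|I|=h$ can be made vacuous: given $h$ numbers, append $h$ zeros outside $J$. With $J=\emptyset$, we obtain the complement of Subset Sum.

For $\Sigma_2^p$-hardness, we reduce from deciding $\exists\xi\,\forall\xi'\,\neg\phi(\xi,\xi')$, with $\phi$ in 3-CNF (Wrathall, 1976). Use decimal numbers with one digit per variable and one per clause. The number of a literal has a $1$ at its variable and at each clause containing it. Each clause also has two slack numbers with a single $1$ at that clause. No carries occur. Let $C_0$ have digit $1$ at each variable and $3$ at each clause. A set of literals extends by slack numbers to a subset with sum $C_0$ exactly when it is a satisfying assignment.

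Let $T$ be the sum of all these numbers. Add the number $W=2T+C_0+1$ and put $C=W+C_0$. For each variable $u$ of $\xi$, add the number $C-c_u-c_{\bar u}$, where $c_u,c_{\bar u}$ are its literal numbers. A subset with sum $C$ contains exactly one added number. If this is $W$, the subset gives a satisfying assignment. Otherwise it contains both literals of the corresponding variable $u$.

Let $J$ be the literals of $\xi$, and let $b$ be the number of its variables. A blocker must contain exactly one literal of each such variable. Such a set is a blocker precisely when the remaining literals have no satisfying extension. ∎

### A.2 Validity of the parameters

**Lemma 2 (Curvature).** Uniformly on $[0,2]\times[0,M]$, with subscripts denoting partial derivatives,

$$
S^\star=E(1+O(1/m)),\qquad S^\star_v=\Theta(m),\qquad S^\star_r=-A/2+O(1/m),
$$

$$
\Gamma_{vv}=\Theta(m/E),\qquad \Gamma_{vr}=-\Theta(1/E),\qquad \Gamma_{rr}=-\Theta(1/(mE)).
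$$

*Proof.* Write $S=S^\star$ and $U=S+\beta F+Ar$. Stationarity reads $F/U+(F+v)/S=1/m$. It gives $S\ge E/2$ and

$$
S/m=2F+v-F(\beta F+Ar)/U=2F+O(F/m).
$$

Hence $P=F/U^2$ and $Q=(F+v)/S^2$ both equal $(1+O(1/m))/(2mE)$. Implicit differentiation gives $S_v=1/(S(P+Q))$ and $S_r=-AP/(P+Q)$. Since $\Gamma_v=\log S$ and $\Gamma_r=AF/U$, we obtain

$$
\Gamma_{vv}=S_v/S,\qquad \Gamma_{vr}=S_r/S,\qquad \Gamma_{rr}=-A^2PQ/(P+Q).\qquad∎
$$

**Pairs.** Lemma 2 gives $\gamma=\log E+O(1/m)$. The equation for $p$ is thus $\psi(p)=\log(3(2-\beta))+O(1/m)$, which has a root in $(0.05,0.1)$. In particular, $\sigma>1$. For $t=\nu c_j\in[0,k^{-3}]$, the discriminant $(2p+t)^2-4p^2e^t$ of (4) is nonnegative and $O(t)$. Hence $p_j^\pm$ are real and equal $p+O(k^{-3/2})$.

**Front events.** At $\beta_0=\beta$, equation (2) gives $\mu_0=3(2-\beta)E+O(k/m)=k+O(k/m)$. As a function of $\beta_0$, the quantity $\mu_0$ is affine with slope $-2E$. So (5) holds for some $\beta_0=\beta+O(1/m)\in[\beta/2,2\beta]$.

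Call a sample *ordinary* if it is neither an outlier nor part of a switch. Ordinary hazards lie in $[\beta/3,1]$, and switch hazards lie in $[A/3,A]$.

**Reservoirs.** By (1) and Lemma 2, every $\varphi_j^0$ is at least $F$, and $\varphi_m^0=E(1+O(1/m))$. Suppose that $\zeta_0=2E$, that $S_0=2E+O(m^2)$, and that every group is on or off, with arbitrary switch weights. Then (1) gives

$$
\varphi_j=\varphi_j^0+O(m^2)\in[0,n_j]. \tag{6}
$$

Every such configuration is therefore realized by sample weights in $[0,1]$.

**Sample counts.** The configuration defining $\varphi^0$ has mass $k+O(m^3)$. Among the samples from the front events onward, it leaves mass $O(m^4)$ unused. Thus the number of idle samples is $(1-\alpha)(1-\epsilon)n+O(m^4)$, which is positive. The number of outliers is nonnegative, because $d\ge m^3$ when $\epsilon>0$ and $J=\emptyset$ otherwise.

### A.3 Optimal states of a group

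**Lemma 3 (Optimal states and stability).** Fix $\bar r\in\{0,M\}$. Over $\zeta,\zeta'\in[0,F]$, $v^\pm\in[0,1]$, $r\in[0,\bar r]$ and $S\ge0$, the maximum of $G_j$ is $G(\bar r)$. If $G_j\ge G(\bar r)-g$, then all variables are within $O(k\sqrt g)$ of the off state with $r=\bar r$ or, only when $\bar r=0$, of the on state.

Likewise, $G_0\le G_0^\star$ for $\zeta_0\in[0,2E]$ and $S_0\ge0$. If $G_0\ge G_0^\star-g$, both variables are within $O(k\sqrt g)$ of $2E$.

*Proof.* We first raise the early events, the late events and the switch to full weight, and then optimize the pair.

**Step 1: Full weights.** For the given weights, let $\hat S$ maximize $G_j$ over $S$, and put $D=2F-\zeta-\zeta'$. If $D\le F$, stationarity gives

$$
\hat S\ge m(\zeta+\zeta')-\beta F-AM\ge E/3 .
$$

If $D>F$, replacing $\hat S$ by $\max(\hat S,E/3)$ lowers $G_j$ by at most $E/(3m)<D$.

For $S\ge E/3$, the partial derivatives of $G_j$ in $\zeta$ and $\zeta'$ are at least $\psi(\beta)-\log18>2$. The derivative in $r$ is at least $A-1$. Raising these three weights to their upper bounds therefore yields

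$$
G_j\le G(\bar r)-D-(\bar r-r)+\Big[\Gamma(v,\bar r)-\Gamma(0,\bar r)+\sum_\pm\ell(p_j^\pm)v^\pm\Big]. \tag{7}
$$

**Step 2: The pair.** The last sum equals $-\gamma v+O(k^{-3/2})(v^+-v^-)$, and $|v^+-v^-|\le\min(v,2-v)$. The function $\Gamma(v,0)-\Gamma(0,0)-\gamma v$ vanishes at $v=0$ and $v=2$. By the bounds on $\Gamma_{vv}$ and $\Gamma_{vr}$, the bracket in (7) is at most

$$
-\frac cE\big(m\min(v,2-v)+\bar r\,v\big)
$$

for an absolute constant $c>0$. This identifies the maximum. It also shows that, if $G_j\ge G(\bar r)-g$, all weights are within $O(Eg)$ of one of the stated states.

**Step 3: The risk sum.** For such weights, implicit differentiation as in Lemma 2 shows that $\hat S$ is $O(m)$-Lipschitz in the weights. Moreover, $G_j$ is concave in $S$, with second derivative at most $-c/(mE)$ for $S\le2E$. Hence $|S-\hat S|=O(\sqrt{gmE})$, which gives the stated distance.

For $G_0$, the maximizer in $S_0$ is $\zeta_0$. If $\zeta_0<E/3$, raising $S_0$ to $E/3$ costs less than $2E-\zeta_0$. Since $\psi(\beta_0)-\log18>2$, the argument of Step 1 gives $G_0\le G_0^\star-(2E-\zeta_0)$. Concavity in $S_0$ completes the proof as in Step 3. ∎

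### A.4 Proof of Proposition 1

Step 1 treats the case in which a blocker exists. Steps 2–4 assume that none exists, and give a response to every outer vector $w$.

**Step 1: A blocker gives a small value.** Given a blocker $X$, delete all outliers and all switches in $J\setminus X$. This deletes exactly $d$ samples. Suppose that a feasible $z$ has $H(z)>\tau-g$.

By (3) and Lemma 3, $\iota\le g$, and each $G_j$ is within $g$ of its maximum. All variables are thus within $O(k\sqrt g)$ of a configuration covered by (5), with some $I$ disjoint from $X$. The coefficients in (2) are bounded and $|z|=k$, so

$$
\Big|\sigma(|I|-h)-\nu\Big(\sum_{j\in I}c_j-C\Big)\Big|=O(mk\sqrt g)<\nu .
$$

The second term has absolute value at most $k^{-3}$, and $\sigma>1$. Therefore $|I|=h$, and then $\sum_{j\in I}c_j=C$. This contradicts the choice of $X$, so $k\Psi\le\tau-g$.

**Step 2: Fractional switches do not help.** Take any switch weights of total mass $bM$. We extend them to a vector $z^\circ\in[0,1]^n$ that vanishes on the outliers and satisfies $|z^\circ|=k$ and $H(z^\circ)\ge\tau$.

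Let $X\subseteq J$ index the $b$ largest totals $r_j$, and let $I$ be a solution disjoint from $X$. Put

$$
\omega=\sum_{j\in J\setminus X}r_j=\sum_{j\in X}(M-r_j)\le m^3 .
$$

Choose $t\in[0,M]$ with $r_j\ge t$ on $X$ and $r_j\le t$ on $J\setminus X$. Then

$$
\sum_jr_j(M-r_j)\ge t\omega+(M-t)\omega=M\omega. \tag{8}
$$

Turn on the groups in $I$, turn off the others, and set $\iota=0$ and $\zeta_0=S_0=2E$. If the $r_j$ were rounded to $M\mathbf 1\{j\in X\}$, the mass would be $k$ by (5). This rounding preserves $\sum_jr_j$ and has $\ell_1$ length $2\omega$. Since $S_r^\star=-A/2+O(1/m)$, equation (2) shows that the actual mass is $k+O(\omega/m^2)$. Shift $S_0$ to make the mass exactly $k$. By (6), this defines $z^\circ\in[0,1]^n$.

We now compare (3) with $\tau-k$:

- By (8) and the bound on $\Gamma_{rr}$, the sum $\sum_jG(r_j)$ exceeds $bG(M)+(m-b)G(0)$ by $\Omega(m\omega/E)$.
- By the bound on $\Gamma_{vr}$, turning on the groups in $I$ costs $O(\omega/E)$.
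- The shift of $S_0$ costs $O(\omega^2/(m^4E))=O(\omega/E)$.

For large $m$, the gain dominates, so $H(z^\circ)\ge\tau$. The bounds on the hazards then also give $\tau\le k\log(3A/\beta)$.

**Step 3: Few retained outliers.** Let $w$ be feasible. Let $\rho$ be the outlier mass it retains, and let $\rho'$ be the ordinary mass it deletes. It retains switch mass $bM+\rho'-\rho$, and $\rho'\le\rho+m^3$. Suppose that $\rho\le k/100$.

Choose switch weights of total $bM$ that are coordinatewise at most $w$ if $\rho'\ge\rho$, and at least $w$ otherwise. Extend them to $z^\circ$ by Step 2. We obtain a feasible $z$ by moving the excess $(z^\circ-w)_+$ as follows.

- If $\rho'\ge\rho$, the excess lies on ordinary samples and has mass at most $\rho'$. Move it to the switches and outliers, whose spare capacity is $(\rho'-\rho)+\rho$.
- If $\rho'<\rho$, the excess has mass at most $\rho'+(\rho-\rho')$. Move it to the outliers.

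In both cases, the mass moved is at most $k/50$.

Let $H^\circ$ be $H$ without the terms of the outliers. It does not depend on their weights, because they come first in time. Along the segment from $z^\circ$ to $z$, the last reservoir has mass at least $k/10$ and the front events have mass at least $k/4$. Every risk sum in $H^\circ$ lies in $[k/30,k]$. Consequently,

$$
\frac{\partial H^\circ}{\partial z_i}=\delta_i\log\frac{R_i}{ka_i}+a_i\sum_{\substack{l\text{ not an outlier}\\ y_l\le y_i}}\frac{\delta_lz_l}{R_l}
$$

is at most $\log3000+30<40$ for an ordinary sample. For a switch sample, it lies between $A/12>40$ and $30A$.

Each unit of outlier mass contributes at least $B-\log30$ to $H(z)$, and we take $B$ large enough that this exceeds $30A$. Every transfer is then favorable, so $H(z)\ge H(z^\circ)\ge\tau$.

**Step 4: Many retained outliers.** Suppose that $\rho>k/100$. The other retained samples have mass at least $(1-2\epsilon)n$. Choose a feasible $z$ with outlier mass at least $k/100$ and other mass at least $(1-2\epsilon)k/2$. For large $B$, the outliers contribute at least

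$$
\frac k{100}\Big(B+\log\frac{(1-2\epsilon)\beta}6\Big).
$$

For the other events, let $Z_i$ be the mass at risk at time $y_i$. Then $R_i/a_i\ge\beta Z_i/(3A)$, and $\sum_iz_i\log(Z_i/k)\ge k\int_0^1\log s\,ds=-k$. Hence $H^\circ(z)\ge-k\log(3A/\beta)-k$. Since $\tau\le k\log(3A/\beta)$, a constant $B$ depending only on $\epsilon$ ensures $H(z)\ge\tau$. ∎

### A.5 Proof of Theorem 2

We first prove a continuity bound, and then discretize. Constants may now depend on $B,\alpha,\epsilon$.

**Step 1: Continuity.** For a probability vector $q$, let $Z_i=\sum_{j:y_j\ge y_i}q_j$, so that $R_i(q)\ge e^{-B}Z_i$. Increasing each risk sum by at most $t\le1/2$ changes $\mathcal L(q)$ by at most

$$
\sum_iq_i\log\Big(1+\frac{te^B}{Z_i}\Big)\le\int_0^1\log\Big(1+\frac{te^B}s\Big)ds=O\big(t\log(1/t)\big). \tag{9}
$$

The loss with $R_i+t$ in place of $R_i$ is $O(1/t)$-Lipschitz in $\ell_1$. Taking $t$ of order $\|q-\tilde q\|_1^{1/2}$ gives

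$$
|\mathcal L(q)-\mathcal L(\tilde q)|=O\big(\|q-\tilde q\|_1^{1/3}\big). \tag{10}
$$

Truncating and refilling moves any point of $\mathcal Q_\alpha(q')$ into $\mathcal Q_\alpha(\tilde q')$ over a distance of at most $2\|q'-\tilde q'\|_1/\alpha$. So (10) also holds for $\Phi$.

Any feasible $w$ can be rounded to multiples of $1/K$ while preserving its sum and bounds. The same is then true of any feasible $z$. Thus restricting both players to this grid, for some integer $K=\mathrm{poly}(n/\eta)$, changes all values by at most $\eta/10$. Finally, perturbing each score by at most $t$ changes $\mathcal L$ by at most $2t$.

**Step 2: One stage.** Round the hazards to multiples of $1/K$ as well, and scan the samples from the latest time to the earliest. Record the mass used, the risk sum, and the event mass at the current time. These take polynomially many values.

Choosing $z_i$ contributes $-\delta_iz_i\log(ka_i)$ to $H$. Completing a time contributes its event mass times the logarithm of its risk sum. Dynamic programming therefore finds both the maximum and the minimum of $H$ on the grid. The maximum gives $\Phi(q')$, and hence $\Psi$ when $\epsilon=0$. The minimum gives $\Psi$ when $\alpha=1$.

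**Step 3: Both stages.** Let $t=c\eta/\log(1/\eta)$ for a small constant $c$. Partition the observed times into $O(1/t)$ consecutive windows, each consisting of a single time or containing at most $tn$ samples. Tie all times within each window, and round the scores to multiples of $c\eta$. By (9), every feasible loss changes by at most $\eta/2$.

The loss now depends only on the total weights of $O(\eta^{-2}\log(1/\eta))$ types, specified by window, score and event indicator. Enumerate each player's totals on a grid of mesh $\eta^{O(1)}$, filling any missing mass greedily. By (10), a min–max over these lists has the required accuracy. Each list has size $\exp\big(O(\eta^{-2}\log^2(1/\eta))\big)$. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

**Hardness.** The construction has $n=O(m^{10})$ samples. Its parameters are given by elementary functions, quadratic equations and one bisection for $p$, so polynomially many bits of each can be computed in polynomial time. Round the scores and $\tau/k$ within $g/(16k)$. Proposition 1 then reduces the blocking problem to evaluation with a rational accuracy

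$$
\eta=\frac g{2k}=\frac1{2k^{12}\big(C+\sum_jc_j\big)^2}.
$$

Lemma 1 gives the hardness claims in parts 2 and 3.

For polynomially bounded numbers, $1/\eta$ is polynomial in $n$. Replacing every sample by the same number of identical copies leaves $\Psi$ unchanged. Polynomially many copies make $n^{-\kappa}\le\eta$, which gives hardness in part 1.

**Membership.** The grid vectors of Appendix A.5 have $\mathrm{poly}(N,\log(1/\eta))$ bits, and their losses can be approximated in polynomial time. Guessing $w$ and quantifying universally over $z$ places evaluation in $\Sigma_2^p$. When $\epsilon=0$, there is only one $w$, which gives coNP. When $\eta=n^{-\kappa}$, Theorem 2 verifies a guessed $w$ in polynomial time, which gives NP. This proves Theorem 1.

**The corollary.** Choose a sufficiently fine grid whose denominator is divisible by those of the given upper bounds. Binary search with an NP oracle over this grid implements an inner solver in time polynomial in $t$ and the length of its input. The assumed algorithm, followed by one more call to the solver, then decides evaluation in $\mathrm P^{\mathrm{NP}}$. Part 2 of Theorem 1 gives $\Sigma_2^p=\mathrm P^{\mathrm{NP}}$. ∎
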